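# Limits of Moment-Based Delay Tomography with an Unknown Mean-Variance Relationship

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multicast delay tomography, the link means of a busy network are usually identified through a relationship between the mean and the higher moments. This paper asks what can be recovered when that relationship is shared by all links but is unknown. Link delays are independent, and the tree is known and has $N$ receivers.

Suppose first that the variance is an unknown multiple of an unknown positive power of the mean. The equations for the end-to-end means and covariances have a continuum of solutions exactly when all paths carry the same link means in the same proportions. Otherwise they have at most $\lfloor\log_2N\rfloor+\lfloor\log_2(4N/3)\rfloor$ solutions, and this number is attained for every $N$. On complete binary trees, there are networks with a unique solution near which the optimal rate from $n$ probes is only $n^{-1/(4\log_2N)}$.

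Random variation among links removes the need for a functional form. Suppose that degrees and delays are bounded, and that the links independently draw vectors of $q$ higher cumulants from densities bounded above and below on a cube. If the mean is an unknown $\beta$-Hölder function of these cumulants, $\beta\ge1$, then a moment-based estimator has average error $O(n^{-1/2}+N^{-\beta/q})$. Under a regularity condition on the cube, this order is minimax optimal.

**Index Terms**

network tomography, moment estimation, identifiability, variance function, minimax lower bounds, rule of signs

## I. INTRODUCTION

The mean delay on a link is a basic measure of service quality, but it is difficult to recover from the edge of a network. If a constant is added to the delay entering a router and subtracted from each delay leaving it, no end-to-end measurement changes. Multicast probing determines link distributions up to such shifts under mild conditions [4]. Any method that reports link means must resolve them by assumption.

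Two kinds of assumption appear in the literature. The discrete models of [2], [3] give each link a positive probability of zero delay. The alternative is to specify a family of distributions, as in [7], [8]. Variances and higher central moments are estimable without such a specification [5], [6]. The work in [6] recovers link distributions from polylogarithmically many probes when they belong to a known family that is determined by these moments.

Lawrence, Michailidis, and Nair [1] develop both approaches. Their Proposition 1 uses empty queues. Their Proposition 2, intended for links with utilization near one, uses a known model whose parameters are determined by central moments. They also propose, following [9], a power law between mean and variance with two unknown parameters common to all links. They observe that these parameters are not identified when all link means are equal.

This paper establishes how far the second approach can be carried when the relationship must itself be learned. For the power law, we characterize the networks with infinitely many solutions, find the exact maximum number of solutions for all others, and obtain the resulting estimation rates. We then show that the family of distributions need not be known at all if the links are drawn at random from a common smooth family. In that setting, on trees of bounded degree, we give matching upper and lower bounds. The guarantees for link means cited above all require an atom at zero or a specified model.

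The first part uses Laguerre's rule of signs [10], which was applied to sums of powers in [11], and a standard type of argument for Chebyshev systems [12]. Slow rates caused by singular information are studied in general in [13]. The second part is related to [14], where values of a smooth function at random points are shown to give the optimal $L^1$ approximation rate. Here only signed sums of values are available, and the points must be estimated. The proof uses offset Rademacher averages in the spirit of [15].

Section II sets up the problem, Section III treats the power law, and Section IV treats unknown families. Proofs are collected in the appendices.

## II. THE INVERSE PROBLEM

Let $\mathcal T$ be a known tree whose source $0$ has the single child $1$ and whose interior nodes have at least two children. There are $N\ge2$ receivers and $L$ links, so $N<L<2N$. Each link is named after its lower node, and $\mathcal P_r$ is the set of links from the source to receiver $r$. We will often use the fact that a node whose receivers are all at least $j$ links below it has at least $2^j$ receivers.

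The link delays $X_k$ are nonnegative and independent across links and probes, with means $\mu_k$ and variances $v_k$. There is no loss. Each of $n$ multicast probes reports
$$Y_r=\sum_{k\in\mathcal P_r}X_k$$
at every receiver. We write $m_r=\mathbb E Y_r$. A flexicast observation is a subvector of $\mathbf Y$, so our lower bounds also cover every flexicast design with $n$ probes.

The covariance of two receivers is the sum of the $v_k$ over their shared links. Hence $\operatorname{Cov}(\mathbf Y)$ and $(v_k)$ determine each other linearly. The $m_r$ supply only $N$ equations for the $L$ means. The model proposed in [1] adds
$$v_k=\phi\,\mu_k^{\gamma}\quad\text{for all }k. \tag{1}$$
We take $\mu_k,\phi,\gamma>0$, all unknown.

*Example:* On the two-leaf tree, the parameters
$$\mu=(36,4,9),\ \phi=1,\ \gamma=1\qquad\text{and}\qquad \mu=(30,10,15),\ \phi=1/25,\ \gamma=2$$
both give $v=(36,4,9)$ and $m=(40,45)$. Thus the moment equations can be ambiguous even when all link means differ.

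## III. MODELS AND IDENTIFIABILITY

Fix a network with parameter $\theta_0=(\mu,\phi,\gamma)$ in model (1). A *fit* is any parameter giving the same end-to-end means and covariances as $\theta_0$. Define
$$f_r(s)=\sum_{k\in\mathcal P_r}v_k^s,\qquad \Delta_{r,r'}(s)=\frac{f_r(s)}{m_r}-\frac{f_{r'}(s)}{m_{r'}} .$$
A fit with exponent $\gamma=1/s$ has means $(v_k/\phi)^s$ and must satisfy $f_r(s)/m_r=\phi^s$ for every $r$. Fits therefore correspond one-to-one to the common positive zeros of the $\Delta_{r,r'}$. The *multiplicity* of a fit is the smallest order of vanishing of these functions at the corresponding zero.

Call the network *balanced* if the empirical distribution of $(\mu_k:k\in\mathcal P_r)$ is the same for every receiver $r$. Put
$$K^*(N)=\lfloor\log_2N\rfloor+\lfloor\log_2(4N/3)\rfloor .$$

**Proposition 1:** Consider model (1) on a tree with $N$ receivers.

(a) A balanced network has a fit for every $\gamma>0$. In any network whose link means are not all equal, distinct fits have distinct mean vectors.

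(b) An unbalanced network has at most $K^*(N)$ fits, counted with multiplicity.

(c) Let $2\le K\le K^*(N)$, and let $\gamma_1,\dots,\gamma_K$ be any positive numbers, with repetitions allowed. There is an unbalanced network with $N$ receivers whose fits have exactly these exponents, with the listed multiplicities. If $N$ is a power of two and $K=K^*(N)=2\log_2N$, its tree can be taken to be complete binary.

The proof is in Appendix A.

*Remark 1:* Higher moments cannot remove this ambiguity in general. For fixed $a>0$, consider the parametric family
$$X_k=\mu_k-a+\Lambda_k,\qquad \min_k\mu_k>a, \tag{2}$$
where $\Lambda_k$ is log-normal with mean $a$ and variance $\phi\mu_k^\gamma$. These delays are positive and continuous, and they satisfy (1). The distribution of $\mathbf Y$ depends only on $(v_k)$ and $(m_r)$. For small $a$, any finite collection of fits therefore produces identical end-to-end distributions.

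*Remark 2:* Almost all of the large biases reported in [1, Sec. V-A] occur when both leaf means are high and the trunk mean is low, or the reverse. In that design the two leaf means are then equal, so the means are in a balanced configuration. Those simulations include empty queues, so Proposition 1 suggests an explanation for the biases without proving one.

Even a unique fit may be hard to estimate. Its multiplicity determines the rate.

**Proposition 2:** Fix an unbalanced network whose true parameter $\theta_0$ is a fit of multiplicity $K$.

(a) In the family (2), there are $c>0$ and parameters $\theta_n\to\theta_0$ such that, for all large $n$, every estimator satisfies
$$\max_{\theta\in\{\theta_0,\theta_n\}}\mathbb P_\theta\left\{\|\hat\mu-\mu(\theta)\|\ge c\,n^{-1/(2K)}\right\}\ge\tfrac14 .$$

(b) Suppose that the delays have parameter $\theta_0$ and finite fourth moments. Let $\hat\theta$ match the sample means and covariances by least squares over a compact parameter set containing $\theta_0$ and no other fit. Then $\hat\theta-\theta_0=O_P(n^{-1/(2K)})$.

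The proof is in Appendix B. Taking all exponents equal in Proposition 1(c) gives a network with a globally unique fit and local rate $n^{-1/(2K^*(N))}$. By Proposition 1(b), no unbalanced network has a slower local rate. On a complete binary tree the rate is $n^{-1/(4\log_2N)}$, which is already $n^{-1/8}$ with four receivers.

*Remark 3:* The proof of Proposition 3 in [1] infers from identifiability that the Jacobian of the moments has full column rank. This has to be assumed separately. For odd $K\ge3$, the curve of parameters in Appendix B is an identifiable submodel near $\theta_0$, because one end-to-end mean is strictly monotone along it. Yet every end-to-end moment has derivative zero along that curve at $\theta_0$.

## IV. ESTIMATION

The preceding examples depend on a special arrangement of the links. We now show that random variation among links allows the entire relationship to be learned.

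### A. Problem Formulation

Fix integers $q\ge1$ and $b\ge2$, numbers $\beta\ge1$, $H\ge2$, $C_0\ge1$, and a closed cube $Q\subset\mathbb R^q$. Integrals and densities on $Q$ refer to the uniform probability measure. Let $\mathcal H(H)$ be the Hölder ball of functions on $Q$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $H$, and whose derivatives of the last of these orders are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $H$. Its members are uniformly Lipschitz.

Let $t_k$ be the vector of cumulants of $X_k$ of orders $2,\dots,q+1$. We assume the following.

1. Every node has at most $b$ children.
2. The link distributions are drawn once, independently, before probing. They are supported on $[0,3]$, which fixes the unit of time.
3. Each $t_k$ lies in $Q$ and has a density between $1/C_0$ and $C_0$. The densities are unknown and may differ among links.
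4. There is an unknown, nonrandom $g\in\mathcal H(H)$ with $\mu_k=g(t_k)$ for all $k$.

For $q=1$, this is an unspecified smooth mean-variance relationship. For general $q$, it is a version of the condition in Proposition 2 of [1] in which the map from higher moments to the mean is not supplied. Define the minimax risk
$$R(\mathcal T,n)=\inf_{\hat\mu}\ \sup\ \mathbb E\,\frac1L\sum_k|\hat\mu_k-\mu_k| .$$
The supremum is over all models satisfying these assumptions. The expectation covers both the link distributions and the probes.

The lower bound requires $Q$ to be realizable by a smooth family. Call $Q$ *regular* if there are densities $\pi_t$, $t\in Q$, supported on $[-1,1]$, with mean zero and cumulant vector $t$, such that $(x,t)\mapsto\sqrt{\pi_t(\cdot-x)}$ is Lipschitz into $L^2(\mathbb R)$.

*Example:* Let $\pi(x)=\cos^2(\tfrac{\pi}{2}x)$ on $[-1,1]$, with orthogonal polynomials $P_i$. The densities $\pi\cdot(1+\sum_{i=2}^{q+1}a_iP_i)$, for small $a_i$, have mean zero. Their moments of orders $2,\dots,q+1$ are an invertible affine function of $(a_i)$. Hence every sufficiently small cube centered at the cumulant vector of this density is regular.

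### B. Fitting

The estimator has three steps.

*Step 1: Link cumulants.* Choose two children $c,c'$ of each interior node $k$. Define $U_r=Y_r$ at receivers and $U_k=(U_c+U_{c'})/2$ recursively. For a link $k$ with parent node $u$, choose a sibling $k'$ of $k$ and a sibling $u'$ of $u$, and set
$$Z_k=U_c-U_{k'},\qquad Z_k'=U_{c'}-U_{u'} .$$
If $k$ is a receiver, take $c=c'=k$. Omit a term when the required sibling does not exist. Let $\hat t_k$ be the vector of sample joint cumulants of $(Z_k,Z'_k,\dots,Z'_k)$ of orders $2,\dots,q+1$, projected onto $Q$.

*Step 2: Contrasts.* Reserve a shortest source-to-receiver path $\mathcal P_*$, with end-to-end delay $Y_*$. Call link $k$ *near* if node $k$ has depth at most two or its grandparent lies on this path.

Pair the receivers from the bottom up, with each node passing at most one unpaired receiver to its parent. This gives $\lfloor N/2\rfloor$ pairs joined by link-disjoint paths. Discard the paths that have more than eight links or contain a near link.

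For each remaining pair, $Y_r-Y_{r'}$ is a signed sum of link delays. Match as many of these differences as possible in twos having the same sum of signs, and subtract. This produces contrasts
$$V_j=\sum_{k\in S_j}\sigma_kX_k,\qquad \sigma_k=\pm1,\qquad \sum_{k\in S_j}\sigma_k=0,\qquad j=1,\dots,J,$$
on disjoint sets $S_j$ of at most $16$ links.

*Step 3: Moment matching.* Let bars denote sample means. Choose a measurable minimizer
$$\hat g\in\arg\min_{f\in\mathcal H(H)}\sum_{j=1}^J\Big|\bar V_j-\sum_{k\in S_j}\sigma_kf(\hat t_k)\Big|, \tag{3}$$
taking $\hat g=0$ if $J=0$. The contrasts carry no information about an additive constant in $g$. We recover it from the reserved path:
$$\hat\mu_k=\hat g(\hat t_k)+\frac1{|\mathcal P_*|}\Big(\bar Y_*-\sum_{l\in\mathcal P_*}\hat g(\hat t_l)\Big). \tag{4}$$

The procedure uses $O(N)$ sample moments, which take $O(nN)$ operations to compute. Problem (3) is convex.

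### C. Large Sample Behavior

**Proposition 3:** Under assumptions 1–4, the following hold for every such tree and every $n\ge1$, with constants that depend on neither.

(a) The estimator (4) satisfies
$$\mathbb E\,\frac1L\sum_k|\hat\mu_k-\mu_k|\le C\big(n^{-1/2}+N^{-\beta/q}\big).$$

(b) If $Q$ is regular, then
$$R(\mathcal T,n)\ge c\big(n^{-1/2}+N^{-\beta/q}\big),\qquad c>0 .$$
The term $n^{-1/2}$ is unavoidable even for a known linear $g$. The term $N^{-\beta/q}$ is unavoidable even if the distribution of $\mathbf Y$ is revealed.

The proof is in Appendix C.

*Remark 4:* Once $N\ge n^{q/(2\beta)}$, ignorance of the relationship costs only a constant factor in worst-case risk. Below that size, further probes cannot improve the order of the risk, while further receivers can.

*Remark 5:* The density condition in assumption 3 cannot simply be deleted. On a complete binary tree with paths of even length, let two cumulant vectors alternate by level. Raising $g$ by a small constant at one vector and lowering it equally at the other shifts every link. The distribution of $\mathbf Y$ is unchanged, however large the tree is.

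## V. CONCLUSION

We have given sharp limits for learning a common moment relationship from end-to-end delays. With an unknown power law, an unbalanced network can have $K^*(N)$ fits and no more, and the slowest local rate is $n^{-1/(2K^*(N))}$. With randomly drawn links under the assumptions of Section IV, smoothness alone suffices, and the optimal average error is of order $n^{-1/2}+N^{-\beta/q}$.

The latter result concerns the average over links and requires their cumulants to range over a common set. The maximum error over links, classes of links with disjoint ranges, and packet loss are not treated here.

## APPENDIX A
## PROOF OF PROPOSITION 1

We use two classical forms of the rule of signs [10, Part V, Ch. 1].

**(R1)** Let $\omega$ be a nonzero step function on $(0,\infty)$ with bounded support and $S$ sign changes. Then $\Phi_\omega(s)=\int_0^\infty\omega(x)x^{s-1}dx$ has at most $S$ zeros in $s>0$, counted with multiplicity.

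**(R2)** Let the distinct real numbers $s_i$ have multiplicities $k_i$ with total $K$. A nontrivial linear combination of the functions $x^{s_i-1}(\log x)^l$, $0\le l<k_i$, has at most $K-1$ positive zeros.

*Part (a).* Call receivers $r,r'$ *similar* if $\Delta_{r,r'}\equiv0$. Since $\Delta_{r,r'}$ vanishes at the true value of $s$, this holds exactly when $f_r$ and $f_{r'}$ are proportional. By linear independence of exponentials, that is equivalent to the two paths having the same empirical distribution of variances, and hence of means. The network is therefore balanced exactly when all receivers are similar, in which case every $s>0$ gives a fit.

If $v_k\ne v_l$, the fitted ratio $\mu_k/\mu_l=(v_k/v_l)^s$ determines $s$. This proves the second assertion.

*Part (b).* Define
$$\nu(2j)=2^j\quad(j\ge1),\qquad \nu(2j-1)=3\cdot2^{j-2}\quad(j\ge2).$$
For $K\ge2$, the inequality $K\le K^*(N)$ is equivalent to $N\ge\nu(K)$. As $K^*(N)\ge2$, it suffices to prove $N\ge\nu(K)$ for an unbalanced network with at least $K\ge3$ fits.

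Take dissimilar receivers with $m_r\le m_{r'}$, and put $d=|\mathcal P_r|$ and $h=|\mathcal P_{r'}\setminus\mathcal P_r|$. Then
$$\Delta_{r,r'}(s)=\sum_kw_kv_k^s=s\,\Phi_\omega(s),\qquad \omega(x)=\sum_kw_k\mathbf 1\{x<v_k\}.$$
Here $w_k\ge0$ on $\mathcal P_r$, $w_k<0$ on $\mathcal P_{r'}\setminus\mathcal P_r$, and $w_k=0$ elsewhere.

As $x$ decreases, $\omega$ starts at zero and makes at most $d$ upward and $h$ downward jumps. Ignoring zeros, it has at most $d$ positive runs and at most $h$ negative runs. These runs alternate, so (R1) gives
$$K\le\min\{2d,\ 2h,\ d+h-1\}. \tag{5}$$
Let $j=\lceil K/2\rceil$. Every receiver has a dissimilar partner. Whichever role it takes in (5), its depth is at least $j$.

Choose a deepest node that has dissimilar receivers below it, and let $z\ge1$ be its depth. The receivers below any one of its children are mutually similar, so two of the children carry different similarity classes. Take a shallowest receiver at or below each of these two children, label them so that $m_r\le m_{r'}$, and define $d,h$ as above. The two subtrees contain at least $2^{d-z-1}$ and $2^{h-1}$ receivers.

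The path from the source to the chosen node also has a side subtree rooted at each depth $i=2,\dots,z$, containing at least $2^{j-i}$ receivers. All these subtrees are disjoint. Hence
$$N\ge\big(2^{j-1}-2^{j-z}\big)+2^{d-z-1}+2^{h-1}. \tag{6}$$
Since $d,h\ge j$, this gives $N\ge2^j-2^{j-z-1}\ge3\cdot2^{j-2}$, which settles odd $K$. If $K=2j$, then (5) forces $d\ge j+1$ or $h\ge j+1$. In either case (6) gives $N\ge2^j$.

*Part (c).* We need an existence statement of a kind familiar in the theory of Chebyshev systems [12].

**Lemma 1:** Let $s_1,\dots,s_K>0$, with repetitions allowed, and let $(-1)^i\eta_i>0$ for $i=0,\dots,K$. There are knots $1=x_0>x_1>\dots>x_K>x_{K+1}=0$ with the following property. If $\omega=\eta_i$ on $(x_{i+1},x_i)$ and $\omega=0$ on $(1,\infty)$, then the positive zeros of $\Phi_\omega$, with multiplicity, are exactly $s_1,\dots,s_K$.

*Proof:* The required vanishing consists of the $K$ equations $\int\omega u=0$, where $u$ runs over the functions in (R2). By (R1), a nonzero solution has at least $K$ sign changes, and a solution with exactly $K$ has no further zeros. Let $\mathcal A$ be the convex set of height vectors with $(-1)^i\eta_i>0$, and let $\mathcal A_0$ be the subset for which suitable knots exist.

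The set $\mathcal A_0$ is nonempty. For any fixed distinct knots, the equations are $K$ homogeneous linear conditions on $K+1$ heights. A nonzero solution has $K$ sign changes, so it or its negative belongs to $\mathcal A$.

The set $\mathcal A_0$ is open. The derivative of $\int\omega u$ with respect to $x_i$ is $(\eta_i-\eta_{i-1})u(x_i)$. The Jacobian in the knots is nonsingular by (R2), so the implicit function theorem applies.

The set $\mathcal A_0$ is closed in $\mathcal A$. Along a sequence of heights converging in $\mathcal A$, pass to a subsequence with convergent knots. Each $u$ is integrable on $(0,1)$, so the limiting step function solves the equations. It is nonzero and therefore has $K$ sign changes. Thus none of its $K+1$ intervals has collapsed.

Since $\mathcal A$ is connected, $\mathcal A_0=\mathcal A$. $\square$

Apply the lemma with $s_i=1/\gamma_i$, $\lambda=1-1/(K+2)$, and
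$$\eta_{2i}=(i+1)(1-\lambda),\qquad \eta_{2i-1}=(i+1)(1-\lambda)-1 .$$
These heights alternate in sign for indices $0,\dots,K$. They start at $1-\lambda$, and their increments are $-\lambda,1,-\lambda,1,\dots$.

Give link $1$ variance $1$, and attach two complete binary branches below it, each beginning with a single link. The left branch has $\lfloor K/2\rfloor$ levels of links, with variances $x_2,x_4,\dots$ by level. The right branch has $\lceil K/2\rceil$ levels, with variances $x_1,x_3,\dots$. This tree has $\nu(K)$ receivers, and it is complete when $K$ is even. There are only two path functions, and
$$f_{\rm left}(s)-\lambda f_{\rm right}(s)=(1-\lambda)+\sum_{\substack{1\le i\le K\\ i\text{ even}}}x_i^s-\lambda\sum_{\substack{1\le i\le K\\ i\text{ odd}}}x_i^s=s\,\Phi_\omega(s).$$

Set $\mu_k=v_k^{s_1}$, $\phi=1$, and $\gamma=\gamma_1$. Then $m_{\rm left}=\lambda m_{\rm right}$, so $\Delta_{\rm left,right}(s)=s\Phi_\omega(s)/m_{\rm left}$. The network is unbalanced and has exactly the prescribed fits. If $N>\nu(K)$, attach further copies of one receiver link to its parent. This creates no new equations. $\square$

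## APPENDIX B
## PROOF OF PROPOSITION 2

Let $s_0$ be the reciprocal of the true exponent.

*Part (a).* Fix a receiver $\rho$, and define a curve $\theta(s)$ through $\theta_0$ by
$$\gamma=1/s,\qquad \phi^s=f_\rho(s)/m_\rho,\qquad \mu_k(s)=m_\rho v_k^s/f_\rho(s).$$
The link variances are constant along this curve. The end-to-end mean at $r$ changes by
$$\frac{m_\rho f_r(s)}{f_\rho(s)}-m_r=\frac{m_rm_\rho}{f_\rho(s)}\,\Delta_{r,\rho}(s)=O(|s-s_0|^K).$$
The order is exactly $K$ for some $r$, because $\Delta_{r,r'}=\Delta_{r,\rho}-\Delta_{r',\rho}$.

In the family (2), the distribution of $\mathbf Y$ at $\theta(s)$ can therefore be obtained from that at $\theta_0$ by translating each receiver link by $O(|s-s_0|^K)$. The square root of a log-normal density is continuously differentiable on $\mathbb R$ with a square-integrable derivative. A translation by $\delta$ thus has Hellinger distance $O(|\delta|)$.

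Squared Hellinger distance is subadditive over products and does not increase under measurable maps. Between the two samples it is consequently $O(n|s-s_0|^{2K})$. For $s_n=s_0+c_1n^{-1/(2K)}$ with $c_1$ small, the total variation distance is at most $1/2$.

The network is unbalanced, so $v_k\ne v_l$ for some links. The ratio $\mu_k(s)/\mu_l(s)=(v_k/v_l)^s$ has nonzero derivative, and hence $\mu'(s_0)\ne0$. For some $c>0$ and all large $n$,
$$\|\mu(s_n)-\mu(s_0)\|\ge2c\,n^{-1/(2K)} .$$
No estimate is within distance less than $cn^{-1/(2K)}$ of both vectors. The two error probabilities therefore sum to at least $1/2$.

*Part (b).* The sample moments are within $O_P(n^{-1/2})$ of the true moments. Since $\theta_0$ is feasible, so are the fitted moments. Compactness and the absence of another fit give $\hat\theta\to\theta_0$ in probability.

The fitted link variances are linear in the fitted covariances, so they equal $v_k+O_P(n^{-1/2})$. With $\hat s=1/\hat\gamma$, the fitted end-to-end means then give
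$$\hat\phi^{-\hat s}f_r(\hat s)=m_r+O_P(n^{-1/2})\quad\text{for all }r .$$
Hence every $\Delta_{r,r'}(\hat s)$ is $O_P(n^{-1/2})$. One of these functions vanishes to order exactly $K$ at $s_0$, so $\hat s-s_0=O_P(n^{-1/(2K)})$. The last display and (1) give the same bound for $\hat\phi$ and $\hat\mu$. $\square$

## APPENDIX C
## PROOF OF PROPOSITION 3

Constants may depend on $q,b,\beta,H,C_0,Q$, and in the lower bound on the family $(\pi_t)$.

### A. Cumulants and Contrasts

By induction, $U_k$ is the cumulative delay to node $k$ plus a linear combination of delays below $k$ whose squared coefficients sum to at most one. It follows that $Z_k$ and $Z'_k$ each have squared coefficients summing to at most six. They share only the delay $X_k$, which has coefficient one in both. Given the link distributions, their joint cumulants are therefore the entries of $t_k$. This is the shared-link principle of [1], [5], [6], applied to averages of receivers.

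Hoeffding's inequality bounds each central moment of $Z_k$ and $Z'_k$ by a constant. The sample cumulants are fixed polynomials in the sample moments of the centered pair. Each of those sample moments has error $O(n^{-1/2})$ in every fixed $L^p$. Projection onto $Q$ does not increase the error, so
$$\mathbb E\|\hat t_k-t_k\|\le Cn^{-1/2}\quad\text{for every }k. \tag{7}$$

Since $|\mathcal P_*|\le1+\log_2N$, there are $O(\log N)$ near links, and each removes at most one path in Step 2. At most $2N/9$ paths are too long. The sum of signs takes at most $17$ values, so at most $17$ paths are left unmatched. Thus
$$J\ge\tfrac12\big(\lfloor N/2\rfloor-2N/9-O(\log N)\big)\ge N/8$$
once $N$ exceeds a constant. For smaller $N$, part (a) is immediate because (4) is bounded.

If $k$ is not near, then $Z_k$ and $Z_k'$ involve only links below its grandparent, and none of these belongs to $\mathcal P_*$. No $V_j$ involves a link of $\mathcal P_*$ either. Consequently,
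$$\hat g\ \text{ is independent of }\ (t_l:l\in\mathcal P_*). \tag{8}$$

### B. A Uniform Deviation Bound

Let $\mathcal G=\{f\in\mathcal H(4H):\int f=0\}$.

**Lemma 2:** Let $S_1,\dots,S_J$ be any fixed disjoint sets of at most $16$ links. For fixed signs $\sigma_k$, put $\ell_j(f)=\sum_{k\in S_j}\sigma_kf(t_k)$. For each $\delta>0$,
$$\mathbb E\sup_{f\in\mathcal G}\left\{\Big|\frac1J\sum_j\big(|\ell_j(f)|-\mathbb E|\ell_j(f)|\big)\Big|-\delta\|f\|_1\right\}\le C_\delta J^{-\beta/q}.$$

*Proof:* Since $0\in\mathcal G$, the supremum is at most the sum of its two one-sided versions. Let $\varepsilon_j$ be independent random signs. Symmetrization bounds the expectation of each version by
$$2\,\mathbb E\sup_f\Big\{\frac1J\sum_j\varepsilon_j|\ell_j(f)|-\frac\delta2\|f\|_1\Big\}.$$
The usual contraction argument [16] removes the absolute values one index at a time. Indeed, for any bounded functional $B$,
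$$\begin{aligned}\mathbb E_\varepsilon\sup_f\{B(f)+\varepsilon|\ell(f)|\}&\le\tfrac12\sup_{f,f'}\{B(f)+B(f')+|\ell(f)-\ell(f')|\}\\&=\mathbb E_\varepsilon\sup_f\{B(f)+\varepsilon\ell(f)\}.\end{aligned}$$
Now separate the at most $16$ positions within the sets $S_j$. It remains to prove, for each $\delta>0$, that
$$\mathbb E\sup_{f\in\mathcal G}\Big\{\frac1J\sum_j\varepsilon_jf(T_j)-\delta\|f\|_1\Big\}\le C_\delta J^{-\beta/q}, \tag{9}$$
where there are at most $J$ independent points $T_j$ with densities bounded by $C_0$.

Let $\Pi_i$ be the orthogonal projection onto functions that are polynomials of degree less than $\beta$ on each of the $2^{iq}$ dyadic subcubes of $Q$. Set $\Pi_{-1}=0$. The projection $\Pi_i-\Pi_{i-1}$ has a symmetric kernel $R_i(x,y)$ bounded by $C2^{iq}$. For each $x$, this kernel vanishes outside a set of measure $C2^{-iq}$. For $f_i=(\Pi_i-\Pi_{i-1})f$, these bounds and Taylor's theorem give
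$$\|f_i\|_1\le C\|f\|_1,\qquad \|f_i\|_\infty\le C2^{-i\beta},\qquad \|f-\Pi_if\|_\infty\le C2^{-i\beta}.$$

Let $I$ be the largest integer with $2^{Iq}\le J$, and put $W_i(x)=J^{-1}\sum_j\varepsilon_jR_i(x,T_j)$. Rosenthal's inequality [17] states that independent centered variables satisfy
$$\mathbb E\Big|\sum_j\zeta_j\Big|^p\le C_p\Big\{\Big(\sum_j\mathbb E\zeta_j^2\Big)^{p/2}+\sum_j\mathbb E|\zeta_j|^p\Big\},\qquad p\ge2 .$$
With $p=4\beta+4$ and $i\le I$, it yields
$$\mathbb E|W_i(x)|^p\le C\big\{(2^{iq}/J)^{p/2}+(2^{iq}/J)^{p-1}\big\}\le C2^{-(I-i)p/2}.$$

Set $\tau_i=\tau2^{-(I-i)/4}$. The inequality $|w|\le\tau_i+\tau_i^{1-p}|w|^p$ gives
$$\frac1J\sum_j\varepsilon_jf_i(T_j)=\int f_iW_i\le C\tau_i\|f\|_1+C2^{-i\beta}\tau_i^{1-p}\int|W_i|^p .$$
Choose $\tau$, independently of $I$, so that $C\sum_{i\le I}\tau_i\le\delta$. The last term in the display does not depend on $f$, and its expectation is at most $C_\delta2^{-I\beta}2^{-(I-i)}$. Summing over $i\le I$ and adding the remainder $f-\Pi_If$ proves (9). $\square$

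### C. The Upper Bound

Use the contrasts of Step 2 to define $\ell_j$, and put
$$e_j=|\bar V_j-\ell_j(g)|+C\sum_{k\in S_j}\|\hat t_k-t_k\| .$$
Given the link distributions, $V_j$ is bounded and has mean $\ell_j(g)$. Together with (7), this gives $\mathbb Ee_j\le Cn^{-1/2}$. For every $f\in\mathcal H(H)$, the $j$th term of (3) differs from $|\ell_j(f-g)|$ by at most $e_j$.

Let $\hat f=\hat g-g-\int(\hat g-g)$, which belongs to $\mathcal G$. The contrasts annihilate constants. Comparing $\hat g$ with $g$ in (3) therefore gives
$$\mathbb E\,\frac1J\sum_j|\ell_j(\hat f)|\le\frac2J\sum_j\mathbb Ee_j\le Cn^{-1/2}. \tag{10}$$

For fixed $f\in\mathcal G$, condition on all but one of the points in $\ell_j(f)$. Since $\int f=0$,
$$\mathbb E|\ell_j(f)|\ge\frac1{C_0}\inf_{x\in\mathbb R}\|f-x\|_1\ge\frac{\|f\|_1}{2C_0}.$$
Lemma 2 with $\delta=1/(4C_0)$, together with (10) and $J\ge N/8$, now yields
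$$\mathbb E\|\hat f\|_1\le C\epsilon,\qquad \epsilon=n^{-1/2}+N^{-\beta/q}.$$

Apply Lemma 2 again, to the $L$ singleton sets and with $\delta=1$. This gives
$$\mathbb E\,\frac1L\sum_k|\hat f(t_k)|\le(C_0+1)\,\mathbb E\|\hat f\|_1+CL^{-\beta/q}\le C\epsilon .$$
For each $l\in\mathcal P_*$, (8) gives the individual bound $\mathbb E|\hat f(t_l)|\le C_0\mathbb E\|\hat f\|_1\le C\epsilon$.

Finally, write $D_k=\hat g(\hat t_k)-\hat g(t_k)+\hat f(t_k)$. The additive constant cancels in (4), leaving
$$\hat\mu_k-\mu_k=D_k-\frac1{|\mathcal P_*|}\sum_{l\in\mathcal P_*}D_l+\frac1{|\mathcal P_*|}\Big(\bar Y_*-\sum_{l\in\mathcal P_*}\mu_l\Big).$$
By (7) and the preceding bounds, the first two terms have expected absolute value at most $C\epsilon$ after averaging over $k$. The last has expected absolute value at most $Cn^{-1/2}$. This proves (a).

### D. The Lower Bound

Let the $t_k$ be independent and uniform on $Q$, and give link $k$ the density $\pi_{t_k}(\cdot-g(t_k))$. This satisfies the assumptions whenever $g\in\mathcal H(H)$ takes values in $[1,2]$. It suffices to bound the risk below by each of the two terms separately.

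*The number of probes.* Take $g$ linear in the first coordinate, with a small fixed slope $c_1>0$, and reveal $g$ and all the link delays. Only the $n$ delays on link $k$ carry information about $t_k$. By regularity, changing its first coordinate by $\delta=c_2n^{-1/2}$ changes the distribution of this sample by at most $1/2$ in total variation, if $c_2$ is small.

The expected absolute errors at two such points sum to at least $c_1\delta/2$. Take $c_2$ below half the side length of $Q$, and integrate over the lower half of $Q$ in the first coordinate. The risk for each link is at least $c_1\delta/8$.

*The number of receivers.* Partition $Q$ into $M^q$ equal cells, where $M=\lceil(2(b+1)L)^{1/q}\rceil$. Let $\psi_i$ be rescaled copies of one smooth bump, supported inside cell $i$ and equal to one on the concentric cube of half the side length. Put a prior on $g$ by setting
$$g=\tfrac32+c_3M^{-\beta}\sum_i\xi_i\psi_i,$$
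where the $\xi_i$ are independent and uniform on $[-1,1]$, and independent of the $t_k$. For small $c_3$, every such function is admissible.

Call an interior node $w$ *free* if, for each link $k$ incident to it, $t_k$ lies in the central cube of a cell that contains no other $t_l$. There are at most $b+1$ such links. Position within a cell is independent of the choice of cell, so
$$\mathbb P\{w\text{ is free}\}\ge2^{-q(b+1)}\Big(1-\frac{(b+1)L}{M^q}\Big)\ge2^{-q(b+1)-1}.$$

For a free node, let $\xi^{(w)}$ be the coefficient governing its incoming link, and let $\xi^{(c)}$ govern the link to its child $c$. Reveal all the $t_k$, all other coefficients, and the sums $\xi^{(w)}+\xi^{(c)}$. These determine the distribution of $\mathbf Y$, because every source-to-receiver path through $w$ uses its incoming link and exactly one outgoing link. The probes add no further information.

Given the revealed quantities, $\xi^{(w)}$ is uniform on the interval
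$$\big\{x\in[-1,1]:\ |\xi^{(w)}+\xi^{(c)}-x|\le1\text{ for every child }c\big\}.$$
This interval has length at least one whenever all coefficients at $w$ lie in $[-\frac12,\frac12]$, which has probability at least $2^{-(b+1)}$. When the length is at least one, every estimator of $\mu_w$ has conditional expected error at least $c_3M^{-\beta}/4$.

Each link entering an interior node therefore has Bayes risk at least $cN^{-\beta/q}$. There are at least $(L-1)/b\ge L/(2b)$ such links. Averaging over links proves (b). $\square$
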